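# Geometric Fabrics That Arrive from One Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forced and damped geometric fabric settles at its goal, but tasks such as placing and grasping also specify the direction of the final approach. We ask whether a fabric can guarantee that direction for *every* trajectory converging to a nondegenerate minimum of the potential. For smooth energies, we show that the possible arrival directions are independent of the geometry the fabric is bent to follow, and that they come in opposite pairs when the energy is reversible. An irreversible energy, however, can force every such trajectory to arrive along one ray, under any bending. An arbitrarily small Randers perturbation of the mass of a critically damped isotropic controller suffices. So does a single velocity gate: in dimension at least two, under a generic coupling condition and damping proportional to momentum, we find the exact interval of damping gains for which it works. Finally, for smooth energies under proportional damping, we determine the best possible tolerance. In dimension $n$, with reversibility at most $\lambda>1$, the ratio of two damping gains that both guarantee a single arrival direction has supremum exactly $\lambda^n$.

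## I. Introduction

Geometric fabrics [1] divide the design of a reactive behavior into parts. A potential marks the goal, a geometry describes the preferred paths, and a Finsler energy supplies the priority metric. The demonstration in [1] uses the geometry to make an arm leave a table, cross it, and come down onto its target. The accompanying theory concerns where such a system stops. It leaves open whether the system always comes *down*.

This paper asks whether a fabric can make every trajectory that reaches the goal reach it from the same direction. We call this property *landing*. There are reasons to expect it to be impossible. The solutions of a linear controller come in mirror-image pairs. A nonlinear controller must deal with a robot starting directly below the goal, and the sphere of directions cannot be contracted to a point.

We show that landing is possible, and that the priority metric is what provides it. At a nondegenerate minimum, we prove the following.

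1. For a smooth energy, the arrival directions are exactly the solutions of an eigenvector equation in which the geometry does not appear. No smooth reversible energy lands (Section III-A).
2. Under damping proportional to momentum, a monotonicity condition on the energy gives every convergent trajectory an arrival direction, provided the eigenvector equation has finitely many solutions (Section III-B).
3. The velocity gates already used in [1] land on an explicit interval of proportional damping gains, and nowhere else, when $n\ge2$ and a generic coupling condition holds. For isotropic stiffness and suitable damping, Randers energies land along any prescribed direction, however close they are to being Riemannian (Section IV).
4. Among smooth energies of reversibility at most $\lambda>1$, the supremal ratio of proportional damping gains that both land is $\lambda^n$ (Section V).

Section VI applies these results to tabletop reaching and redundant arms.

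Inertia is what removes the topological obstacle. In our landing designs, the flow on the sphere of *state* directions has two equilibria. They are a slow and a fast approach along the same ray of *positions*.

### A. Related work: From convergence to terminal direction

Approaching a target from a chosen direction is a stated design aim in [2] and [4], and is demonstrated in [1]. The convergence results of [1]–[4] do not address the limiting direction, and we know of no earlier guarantee of one for fabrics. Dipolar navigation functions [5] control final orientation by building it into a goal-centered potential. Here the potential may be an isotropic quadratic, and the energy need not depend on the goal.

Damped systems with nonquadratic kinetic energies are studied for their convergence rates in [6]. Related asymmetric systems include damped asymmetric oscillators [7], piecewise linear homogeneous systems [8], and locomotion with Finsler friction [9].

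Our proofs borrow several classical ideas. Blowing up a singular point, and using radial velocity as a monotone function at zero energy, follows McGehee [10]. Testing an asymmetric nonlinearity that crosses a first eigenvalue against a fixed vector is familiar from Ambrosetti–Prodi problems [11]. We use the limit set theorem of Benaïm and Hirsch [12], [13], Rademacher's reversibility [14], and a standard construction of odd maps [15].

## II. Forced fabrics near a goal

We write HD$k$ for positively homogeneous of degree $k$, and $t_+=\max(t,0)$.

**Definition II.1 (Energy).** An *energy* is a $C^1$ function $\mathcal L(x,v)$ with locally Lipschitz gradient that is HD2 in $v$ and strongly convex in $v$, locally uniformly in $x$. It is *smooth* if it is $C^\infty$ for $v\ne0$.

Smooth energies are the Finsler energies of [1]. (The energy tensor is positive definite at a minimizer of $\mathcal L/|v|^2$, so invertibility makes it positive definite everywhere.) The definition also admits gated energies.

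With $v=\dot x\in\mathbb R^n$ and momentum $p=\partial_v\mathcal L$, the forced fabric is

$$\dot p-\partial_x\mathcal L+f=-\partial_x\psi-Bv-\beta p. \tag{1}$$

We make the following standing assumptions.

- The *bending term* $f(x,v)$ is locally Lipschitz, HD2 in $v$, and satisfies $v^Tf=0$. Energizing a smooth geometry by a smooth energy gives such a term.
- The potential $\psi$ is $C^3$ and has a local minimum $\psi(0)=0$, the *goal*, with Hessian $H\succ0$.
- The dampers $B(x,v)\succeq0$ and $\beta(x,v)\ge0$ are locally Lipschitz. Their values $B_0,\beta_0$ at $(0,0)$ satisfy $B_0\succ0$ or $\beta_0>0$.

The term $\beta p$ is a deceleration along the direction of motion. For smooth data, the speed controller of [1] has this form when its parameter $\eta$ equals one and boosting is off. We call the damping *proportional with gain $2a$* if $B_0=0$ and $\beta_0=2a$.

**Definition II.2 (Arrival and landing).** An *approach* is a nonconstant solution of (1) with $(x,p)\to0$. It *arrives along* a unit vector $d$ if $x\neq0$ for large $t$ and $-x/|x|\to d$. The forced fabric *lands along $d$* if every approach arrives along $d$ and also satisfies $\dot x/|\dot x|\to d$.

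The total energy $\mathcal L+\psi$ has derivative $-v^TBv-2\beta\mathcal L$. By LaSalle's principle, every nonconstant solution starting sufficiently near $(0,0)$ is an approach.

The metric depends on the direction of motion, so (1) generally has no linearization at rest. Let $L(v)=\mathcal L(0,v)$, and let $K$ be its Legendre transform, so that $\nabla K=(\nabla L)^{-1}$.

**Definition II.3 (Tangent system).** The *tangent system* $\dot z=Z(z)$, with $z=(x,p)$, is

$$\dot x=\nabla K(p),\qquad \dot p=-Hx-B_0\nabla K(p)-\beta_0p. \tag{2}$$

The field $Z$ is Lipschitz and HD1. It therefore induces a flow $\Phi$ on the unit sphere, the *direction flow*.

All solutions of (2) tend to zero, again by LaSalle's principle. Strong convexity and homogeneity give $v=\nabla K(p)+O(|x||p|)$, while $f$ and $\partial_x\mathcal L$ are $O(|p|^2)$. Thus (1) is a locally Lipschitz system of the form

$$\dot z=Z(z)+R(z),\qquad R(z)=O(|z|^2). \tag{3}$$

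In particular, an approach never reaches $z=0$.

A nonempty compact invariant set $\Omega$ is *internally chain transitive* (ICT) if, for all $\delta,T>0$, any of its points can be joined to any other by finitely many orbit segments in $\Omega$, each of duration at least $T$ and each followed by a jump smaller than $\delta$.

**Lemma II.4 (Limit directions).** *If $z(t)\ne0$ satisfies $\dot z=Z(z)+o(|z|)$ as $t\to\infty$, the limit points of $z/|z|$ form an ICT set of $\Phi$. Moreover, let $\Omega$ be any ICT set. If $U\subset\Omega$ is nonempty, relatively open and forward invariant, and $\Phi_1(\overline U)\subset U$, then $U=\Omega$.*

*Proof.* The curve $\theta=z/|z|$ solves the equation of $\Phi$ up to an error tending to zero. By Gronwall's inequality, $\sup_{0\le\tau\le T}|\theta(t+\tau)-\Phi_\tau\theta(t)|\to0$ for every $T$. The limit set of a precompact curve with this property is ICT [13, Theorem 5.7].

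For the second claim, $\Phi_t(U)$ lies in the compact subset $\Phi_1(\overline U)$ of $U$ for all $t\ge1$. Chains with $T=1$ and small $\delta$ therefore cannot leave $U$. ∎

## III. Arrival directions

We first characterize the directions along which some approach arrives. We then give a condition under which all approaches arrive.

### A. Independence from the geometry

**Theorem III.1 (Arrival equation).** *If an approach arrives along $d$, then for some $s>0$,*

$$Hd=s(\beta_0-s)\nabla L(d)+sB_0d. \tag{4}$$

*Conversely, if (4) holds for some $s>0$ and $L$ is smooth near $d$, then some approach arrives along $d$.*

*Proof.* Suppose an approach arrives along $d$. By Lemma II.4, there is a nonzero solution of (2), defined for all real $t$, with $x(t)=-r(t)d$ and $r\ge0$. At a zero of $r$ we would have $\dot r=0$ and hence $z=0$. So $r>0$.

Since $v^Tp=2L(v)$, the quantity $d^Tp$ has the sign of $-\dot r$. Whenever it vanishes, its derivative is $r\,d^THd>0$. Thus once $\dot r$ is negative it stays negative, and this must happen because $r\to0$. From then on $p=-\dot r\,\nabla L(d)$, so

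$$(\ddot r+\beta_0\dot r)\nabla L(d)+\dot r\,B_0d+r\,Hd=0.$$

Multiplying by $d^T$ gives a scalar linear equation with positive constant coefficients. It has a solution that stays positive, so its characteristic roots are real and negative. Hence $\dot r/r\to-s$ and $\ddot r/r\to s^2$ for some $s>0$. Dividing the vector equation by $r$ gives (4).

Conversely, (4) says that $e^{-st}(-d,s\nabla L(d))$ solves (2). The field $Z$ is smooth near this ray, and $DZ$ is constant on it by homogeneity. Lemma A.1 in the appendix gives an approach that differs from this solution by $o(e^{-st})$. ∎

**Corollary III.2 (Reversible fabrics do not land).** *For a smooth energy, the set of arrival directions is independent of the bending term. If also $L(-v)=L(v)$, this set is symmetric under $d\mapsto-d$, and the forced fabric does not land.*

*Proof.* Equation (4) does not contain $f$, and $\nabla L$ is odd when $L$ is even. ∎

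The corollary covers every bent Riemannian system. Bending can reshape paths and change which initial states use which direction, but it cannot remove a direction.

### B. Lifts and landing

Assume now that the damping is proportional with gain $2a$.

**Definition III.3 (Modes).** The *frequency* of $v\ne0$ is $\omega(v)=\sqrt{v^THv/(2L(v))}$. A *mode* is a critical point of $\omega$ on the unit sphere. Equivalently, it is a unit vector $d$ with $Hd=\omega(d)^2\nabla L(d)$.

Equation (4) now says that $d$ is a mode and $s(2a-s)=\omega(d)^2$. The latter equation has a positive root exactly when $\omega(d)\le a$.

Uniqueness of such a mode does not by itself exclude approaches that oscillate forever. The next definition addresses those.

**Definition III.4 (Lift).** A vector $w$ is a *lift* if

$$\ell(v):=w^T\big(a^2\nabla L(v)-Hv\big)\ge0\quad\text{for all }v,$$

and no nonzero solution of (2) has $\ell(\dot x)=0$ throughout $[0,1]$. It is a *strict lift* if $\ell(v)>0$ for all $v\neq0$.

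A strict lift is a lift, since $\dot x=0$ on an interval forces $p=0$ and then $x=0$. The inequality says that $a^2L(v)-\frac12v^THv$ is nondecreasing in the direction $w$.

**Theorem III.5 (Landing criterion).** *Suppose the damping is proportional with gain $2a$, a lift exists, and only finitely many modes have $\omega\le a$. Then every ICT set of $\Phi$ is a single equilibrium, the direction of*

$$(-d,\ s\nabla L(d)),\qquad d\text{ a mode},\quad s(2a-s)=\omega(d)^2. \tag{5}$$

*Consequently, for every bending term and every approach, $-x/|x|$ and $\dot x/|\dot x|$ converge to the same mode with $\omega\le a$. If there is only one such mode, the forced fabric lands along it.*

*Proof.* Change coordinates linearly so that $H=I$. For a solution of (2), put $q=e^{at}p$. Then $\dot q=-e^{at}(x+ap)$, and homogeneity gives

$$\ddot q=a^2q-\nabla K(q)=-\nabla W(q),\qquad W(q)=K(q)-\tfrac{a^2}2|q|^2. \tag{6}$$

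The vector $\zeta=(q,\dot q)$ is a positive multiple of a fixed invertible linear image of $z$. We may therefore identify $\Phi$ with the direction flow of (6). That equation conserves

$$G=\tfrac12|\dot q|^2+W(q).$$

Let $\Omega$ be an ICT set. We show that $G$ vanishes on $\Omega$, and then that $\Omega$ is an equilibrium.

Put $Y=w^T\dot q$. Then $\dot Y=e^{at}\ell(\dot x)\ge0$. By the definition of a lift, compactness of the sphere, and homogeneity, there is $c>0$ such that every solution of (6) satisfies

$$Y(t+1)-Y(t)\ge c|\zeta(t)|. \tag{7}$$

Thus $\Phi_1$ maps $\{Y\ge0\}$ into the forward invariant set $\{Y>0\}$. By Lemma II.4, either $Y>0$ on all of $\Omega$ or $Y<0$ on all of $\Omega$.

Take a solution whose directions lie in $\Omega$. Summing (7) gives $c\sum_{j\ge1}|\zeta(-j)|\le Y(0)$ in the first case, and $c\sum_{j\ge0}|\zeta(j)|\le-Y(0)$ in the second. Either way $\inf_t|\zeta(t)|=0$. Since $G$ is conserved, $G=0$ on $\Omega$.

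It follows that $q\ne0$ on $\Omega$, so the HD0 function $\nu=q^T\dot q/|q|^2$ is continuous there. Euler's identity and $G=0$ give $q^T\ddot q=-2W=|\dot q|^2$. Hence

$$\dot\nu=2\frac{|\dot q|^2}{|q|^2}-2\nu^2=2\frac{|\dot q-\nu q|^2}{|q|^2}\ge0.$$

If $\nu$ is constant on a time interval, then $\dot q=\nu q$ there, and (6) gives $\nabla K(q)=(a^2-\nu^2)q$. The direction of the state is then one of the equilibria (5), with $s=a-\nu$. There are finitely many of these.

Suppose $\nu$ is not constant on $\Omega$. Choose $\nu_0$ strictly between its extreme values and different from its values at the equilibria. Then $U=\Omega\cap\{\nu>\nu_0\}$ contradicts Lemma II.4. So $\nu$ is constant, and $\Omega$ consists of finitely many equilibria. By the same lemma, it is a single one.

Finally, (3) and Lemma II.4 show that the state direction of each approach converges to one of the equilibria (5). There $-x$ and $\nabla K(p)$ are both positive multiples of $d$. ∎

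## IV. Landing fabrics

We now give two concrete classes of energies that land. Only the energy at the goal is specified, and the bending term is arbitrary.

### A. One velocity gate

Fix a unit vector $g$, which we think of as pointing down. Add to a mass matrix $\Lambda\succ0$ a mass $m>0$ that is present only during descent:

$$L(v)=\tfrac12v^T\Lambda v+\tfrac m2(g^Tv)_+^2. \tag{8}$$

Put $\Lambda_+=\Lambda+mgg^T$. Let $\omega_{\rm off}^2$ and $\omega_{\rm on}^2$ be the smallest eigenvalues of $\Lambda^{-1}H$ and $\Lambda_+^{-1}H$, respectively.

**Definition IV.1 (Coupled gate).** The gate is *coupled* if no eigenvector of $\Lambda^{-1}H$ lies in $g^\perp$.

This is observability of the pair $(\Lambda^{-1}H,g^T)$. It holds for an open set of Hessians of full measure.

**Theorem IV.2 (Gated landing).** *Let $n\ge2$, let the gate in (8) be coupled, and let the damping be proportional with gain $2a$. Then $\omega_{\rm on}<\omega_{\rm off}$, and the forced fabric lands if and only if*

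$$\omega_{\rm on}<a<\omega_{\rm off}. \tag{9}$$

*It then lands from above, along the lowest unit eigenvector $d$ of $\Lambda_+^{-1}H$ with $g^Td>0$.*

*Proof.* The matrices $\Lambda$ and $\Lambda_+$ agree on $g^\perp$, so neither eigenproblem has an eigenvector there. All eigenvalues are therefore simple. Each eigenvalue of $\Lambda_+^{-1}H$ gives one mode with $g^Td>0$. Each eigenvalue of $\Lambda^{-1}H$ gives one mode with $g^Td<0$. There are no other modes.

Evaluating $v^THv/v^T\Lambda_+v$ at the lowest eigenvector of $\Lambda^{-1}H$ shows that $\omega_{\rm on}<\omega_{\rm off}$. The span of the two lowest eigenvectors of $\Lambda_+^{-1}H$ contains a nonzero vector of $g^\perp$, where the two Rayleigh quotients agree. The second eigenvalue of $\Lambda_+^{-1}H$ is therefore at least $\omega_{\rm off}^2$. So under (9), the stated $d$ is the only mode with $\omega\le a$.

We next construct a lift under (9). The matrix $A=H-a^2\Lambda$ is positive definite, while $A-a^2mgg^T$ has a negative eigenvalue. Hence $\kappa=a^2m\,g^TA^{-1}g>1$. With $w=A^{-1}g$,

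$$\ell(v)=-g^Tv+\kappa(g^Tv)_+\ge\min(1,\kappa-1)\,|g^Tv|.$$

If $\ell(\dot x)=0$ on $[0,1]$, then $g^T\dot x=0$ there, and $u=e^{at}\dot x$ solves $\ddot u=(a^2I-\Lambda^{-1}H)u$. The span of the values of $u$ is an invariant subspace of $\Lambda^{-1}H$ inside $g^\perp$. This matrix is diagonalizable over $\mathbb R$, so coupling forces the subspace to be zero. The solution is then zero. Thus $w$ is a lift, and Theorem III.5 gives landing.

For necessity there are three cases. If $a<\omega_{\rm on}$, no approach has an arrival direction, by Theorem III.1. If $a\ge\omega_{\rm off}$, that theorem gives arrival directions on both sides of $g^\perp$.

If $a=\omega_{\rm on}$, take another eigenvector $d'$ of $\Lambda_+^{-1}H$, with eigenvalue $a^2+\vartheta^2$ and $\vartheta>0$. For small $\delta>0$, the curve

$$x(t)=-e^{-at}\big(d+\delta\cos(\vartheta t)\,d'\big)$$

keeps $e^{at}g^T\dot x$ bounded below by a positive constant. It therefore solves (2) within a cone on which $Z$ is linear. Lemma A.1 gives an approach differing from it by $o(e^{-at})$, and that approach has no arrival direction. ∎

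**Corollary IV.3 (One gate for many tasks).** *Fix $0<h_1\le h_2$. Choose $a>0$ and $m$ with $a^2\Lambda\prec h_1I$ and $m\ge h_2/a^2$. With proportional gain $2a$, the energy (8) lands from above for every Hessian $h_1I\preceq H\preceq h_2I$ for which the gate is coupled.*

*Proof.* The first inequality gives $a<\omega_{\rm off}$. The test vector $H^{-1}g$ gives $\omega_{\rm on}^2<1/(m\,g^TH^{-1}g)\le a^2$. ∎

*Remark IV.4.* Coupling cannot be dropped. Without it, the tangent system has pairs of solutions $\pm x(t)$ confined to $g^\perp$, which never engage the gate.

### B. Randers energies

A single gate is never coupled when both mass and stiffness are isotropic and $n\ge2$. A smooth energy handles that case. For $0<b<1$, define $L$ by its Legendre transform

$$K(p)=\tfrac12\big(|p|-b\,g^Tp\big)^2. \tag{10}$$

This is the energy of the Randers norm whose unit ball is the Euclidean unit ball translated by $-bg$ [16].

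**Theorem IV.5 (Randers landing).** *Let $H=I$, and let the damping be proportional with gain $2a$. The energy (10) lands along $g$ whenever*

$$1-b<a<1+b. \tag{11}$$

*It does not land if $a<1-b$ or $a\ge1+b$.*

*Proof.* We have $\nabla K(p)=(|p|-b\,g^Tp)(p/|p|-bg)$. This is parallel to $p$ only when $p$ is parallel to $g$. The modes are thus $g$ and $-g$, with frequencies $1-b$ and $1+b$. Theorem III.1 gives the negative statements.

Take $w=g$. For $|p|=1$ and $c=g^Tp$,

$$\ell(\nabla K(p))=a^2c-(1-bc)(c-b)=b(1+c^2)+(a^2-1-b^2)c.$$

Condition (11) is equivalent to $|a^2-1-b^2|<2b$, which makes this expression positive. So $g$ is a strict lift, and Theorem III.5 applies. ∎

At critical damping, $a=1$, every $b\in(0,1)$ works. On a Riemannian manifold with a smooth unit vector field $g(x)$, we may use (10) in each cotangent space. With gain $2$, this one energy lands along $g(x_*)$ at every goal $x_*$ where the Hessian of the potential equals the Riemannian metric.

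Landing also occurs with an ordinary constant damping matrix. The asymmetry is then reversed, so that descent is the light direction.

**Proposition IV.6 (Constant matrix damping).** *Let $H=I$, $B_0=2I$, $\beta_0=0$, and $K(p)=\frac12(|p|+b\,g^Tp)^2$. For all sufficiently small $b>0$, the forced fabric lands along $g$.*

*Proof.* See Appendix B. ∎

## V. Speed control and the sharp damping margin

A designer who changes the damping to regulate speed needs landing to persist over a range of gains. The available range is governed by the *reversibility*

$$\lambda(L)=\max_{v\ne0}\sqrt{L(-v)/L(v)}\ \ge1.$$

For (10), this equals $(1+b)/(1-b)$, the ratio of the endpoints in (11). Other energies do much better.

**Theorem V.1 (Sharp margin).** *Fix $n\ge1$ and $H\succ0$, and use proportional damping.*

1. *If a smooth energy lands at gains $2a_1\le2a_2$, then $a_2/a_1<\lambda(L)^n$.*
2. *For every $\lambda>1$ and $1\le Q<\lambda^n$, there are a smooth, position-independent energy with $\lambda(L)<\lambda$ and numbers $a_1,a_2$ with $a_2/a_1>Q$ such that the forced fabric lands along one common direction for every $a\in[a_1,a_2]$ and every bending term.*

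*Proof of 1.* Write $\lambda=\lambda(L)$, and let $d$ minimize $\omega$ on $S^{n-1}$, with value $\omega_1$. By Theorem III.1, landing at $a_1$ gives $\omega_1\le a_1$. Landing at $a_2$ makes $d$ the only critical point in $\{\omega\le a_2\}$. In particular $\lambda>1$, since otherwise $-d$ would also be a minimizer.

For $\omega_1<c\le a_2$, the sublevel set $D_c=\{\omega\le c\}\subset S^{n-1}$ is contractible. Indeed, the negative gradient flow of $\omega$ preserves it and carries it in finite time into a small spherical cap around $d$ contained in $D_c$. The definition of reversibility also gives $-D_c\subset D_{\lambda c}$.

Suppose $\lambda^n\omega_1\le a_2$. We construct continuous odd maps $S^j\to S^{n-1}$ with image in $D_{\lambda^{j+1}\omega_1}$, for $j=0,\dots,n$. For $j=0$, use $\pm d$. Given the map for some $j<n$, contractibility extends it over the upper hemisphere of $S^{j+1}$ within the same sublevel set. Extend it to the lower hemisphere by oddness. The resulting image lies in $D_{\lambda^{j+2}\omega_1}$.

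At $j=n$ we have a continuous odd map $S^n\to S^{n-1}$, which the Borsuk–Ulam theorem forbids. Hence $a_2<\lambda^n\omega_1\le\lambda^na_1$. ∎

*Proof of 2.* We give the coordinates overlapping damping intervals, so that each coordinate in turn supplies a lift.

Change coordinates so that $H=I$. Choose $1<\tau<\rho<\lambda$ with $\tau^n>Q$. Set $a_2=\tau^n$, and choose $a_1\in(1,\tau)$ with $a_2/a_1>Q$. Define

$$m_i^+=\tau^{-2(i-1)},\qquad m_i^-=\rho^{-2}m_i^+,\qquad \alpha_i=\frac{m_i^++m_i^-}2,\qquad \gamma_i=\frac{m_i^+-m_i^-}2.$$

For small $\varepsilon>0$, put

$$L(v)=\tfrac12\sum_i\big(\alpha_iv_i^2+\gamma_iv_iN_i\big),\qquad N_i=\sqrt{v_i^2+\varepsilon^2|v|^2}.$$

All constants below are independent of $\varepsilon$.

*The function $L$ is a smooth energy.* The function $\chi(t,r)=t\sqrt{t^2+r^2}$ has bounded second derivatives off the origin. It also satisfies $|\chi_r|\le|r|$ and $|\chi_{tt}|\le2$. Applying the chain rule to $v_iN_i=\chi(v_i,\varepsilon|v|)$ gives, uniformly for $v\ne0$,

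$$\nabla^2L(v)=\operatorname{diag}(m_i(v))+O(\varepsilon),\qquad m_i^-\le m_i(v)\le m_i^+. \tag{12}$$

So $L$ is strongly convex for small $\varepsilon$. At $\varepsilon=0$ its reversibility is $\rho$. Uniform convergence on the sphere then gives $\lambda(L)<\lambda$ for small $\varepsilon$.

*Every $a\in[a_1,a_2]$ has a strict lift.* Differentiation gives

$$\partial_jL=\alpha_jv_j+\frac{\gamma_j}2\Big(N_j+\frac{v_j^2}{N_j}\Big)+\frac{\varepsilon^2v_j}2\sum_i\frac{\gamma_iv_i}{N_i}.$$

For $v\neq0$ we have $0<N_j+v_j^2/N_j-2|v_j|\le\varepsilon|v|$. With $\Gamma=\frac12\sum_i\gamma_i$, it follows that

$$\partial_jL>\alpha_jv_j+(\gamma_j-\varepsilon^2\Gamma)|v_j|,\qquad \partial_jL=m_j^{\pm}v_j+O(\varepsilon|v|), \tag{13}$$

where $\pm$ is the sign of $v_j$.

The open intervals $(m_j^-,m_j^+)$ cover the compact interval $[a_2^{-2},a_1^{-2}]$. For small $\varepsilon$, each $a\in[a_1,a_2]$ therefore has an index $j$ with $|a^{-2}-\alpha_j|\le\gamma_j-\varepsilon^2\Gamma$. By (13), $a^2\partial_jL>v_j$ for $v\neq0$. The $j$th coordinate vector is thus a strict lift.

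*At most one mode has $\omega\le a_2$.* A mode of frequency $a$ makes $\ell$ vanish, so no mode has frequency in $[a_1,a_2]$. Any remaining mode satisfies $\nabla L(v)=\mu v$ with $\mu>a_1^{-2}>\tau^{-2}$. All masses $m_j^\pm$ other than $m_1^+$ are at most $\tau^{-2}$. By (13), such a mode has $v_j=O(\varepsilon)$ for $j\ge2$, and $v_1>0$.

Take two such modes $v,v'$, rescaled so that $v_1=v_1'=1$, with multipliers $\mu,\mu'$. Put $\Delta=v-v'$. Since $\mu=\partial_1L(v)$ and $\mu'=\partial_1L(v')$, we have $|\mu-\mu'|\le C|\Delta|$. Since $\Delta_1=0$, we have $|\Delta^Tv'|\le C\varepsilon|\Delta|$. Together with (12), these give

$$(a_1^{-2}-C'\varepsilon)|\Delta|^2\le\Delta^T(\mu v-\mu'v')=\Delta^T\big(\nabla L(v)-\nabla L(v')\big)\le(\tau^{-2}+C'\varepsilon)|\Delta|^2.$$

For small $\varepsilon$ this forces $\Delta=0$.

Theorem III.5 now applies at every $a\in[a_1,a_2]$. Approaches exist, so the one possible mode exists, and the fabric lands along it. ∎

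*Remark V.2.* Multiplying $\psi$ by $c$ multiplies every frequency by $\sqrt c$. At fixed proportional damping, the corresponding supremal ratio of potential gains is therefore $\lambda^{2n}$.

## VI. Application to tabletop reaching

### A. A reaching primitive without bending

The three phases of the demonstration in [1] can all be obtained from a position-independent energy. Let the table be $g^\perp$, so that the height of $x$ is $-g^Tx$.

**Proposition VI.1 (Lift, travel, descend).** *Use the energy (10) at every position, with $f=0$, $B=0$, $\psi=\frac12|x|^2$, and constant $\beta=2a$ satisfying (11). Every solution starting at rest at a point $x\ne0$ on or above the table stays strictly above it for all $t>0$, and arrives at the goal along $g$.*

*Proof.* Here (1) equals its tangent system, so Theorem IV.5 gives the arrival. In (6) we have $q(0)=0$ and $\dot q(0)=-x(0)\neq0$, with $g^T\dot q(0)\ge0$. Since $g$ is a strict lift, $g^T\ddot q\ge0$ at all times, with strict inequality for small $t>0$. Thus $g^T\dot q$ and $g^Tq$ are positive for $t>0$. The height equals $e^{-at}g^T(\dot q+aq)$. ∎

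By homogeneity, scaling the starting point scales the whole path. Arbitrarily short moves keep the same shape.

### B. Redundant arms

For a redundant arm, the minima form a manifold. Near a configuration where the task map has full rank, use coordinates $x=(y,\sigma)$, with task error $y\in\mathbb R^k$ and posture $\sigma\in\mathbb R^{n-k}$. Let $\psi=\psi(y)$ be $C^3$, with a minimum $\psi(0)=0$ of Hessian $H\succ0$. Take $B=0$ and constant $\beta=2a>0$.

Consider a nonconstant solution converging to rest at $x_*=(0,\sigma_*)$. Its *reduced energy* is

$$\bar L(u)=\min_{\dot\sigma}\mathcal L\big(x_*,(u,\dot\sigma)\big).$$

Call the solution *coasting* if $|y|+|p|=O(e^{-2at})$, the decay rate of the damped fabric without forcing.

**Proposition VI.2 (Task-space landing).** *The initial states of coasting solutions form a set of measure zero. For any other solution as above, suppose $(\bar L,H,a)$ satisfies the hypotheses of Theorem III.5. Then $-y/|y|$ and $\dot y/|\dot y|$ converge to the same mode of the reduced problem, with $\omega\le a$.*

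*Proof.* Near the limit, $E=\mathcal L+\psi$ is comparable to $|y|^2+|p|^2$, and $\dot E=-4a\mathcal L$. Also $\frac d{dt}(y^Tp_y)\le-c|y|^2+C|p|^2$. For small $\delta>0$, the Lyapunov function $E+\delta y^Tp_y$ therefore shows that $E$ decays exponentially. Moreover, for large $t$,

$$\frac d{dt}\big(e^{4at}E\big)=4ae^{4at}\psi\ge0.$$

The posture momentum satisfies $\dot p_\sigma=-2ap_\sigma+O(E)$. Variation of constants and the monotonicity above give, for large $T$ and $t\ge T$,

$$|p_\sigma(t)|\le e^{-2a(t-T)}|p_\sigma(T)|+C\sqrt{E(t)}\int_T^\infty\sqrt E.$$

If the solution is not coasting, then $e^{4at}E\to\infty$. Letting first $t$ and then $T$ tend to infinity shows that $p_\sigma=o(\sqrt E)$.

If $K$ denotes the Legendre transform of the energy at $x_*$, that of $\bar L$ is $p_y\mapsto K(p_y,0)$. Thus $\bar z=(y,p_y)$ solves the reduced tangent system up to $o(|\bar z|)$. Lemma II.4 and Theorem III.5 give the second claim.

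For the first, fix a constant $C_0$ and a compact set of configurations. Let $S$ consist of the states whose trajectories remain over that set and satisfy $|y|+|p|\le C_0e^{-2at}$ for all $t\ge0$. The image of $S$ at time $t$ has volume $O(e^{-2a(n+k)t})$.

The Hamiltonian part of (1) is divergence free, and $f$ is locally Lipschitz and HD2. The divergence of (1) is therefore $-2an+O(|p|)$ almost everywhere. By Liouville's formula for Lipschitz fields, the same image has volume at least $ce^{-2ant}\operatorname{vol}(S)$. Hence $S$ is null. Countably many preimages of such sets under the locally bi-Lipschitz flow cover all coasting states. ∎

For example, add an end-effector gate $\frac m2(g^T\dot y)_+^2$ to a Riemannian energy with mass $M$. The reduced energy is (8), with the operational space inertia $\Lambda=(JM^{-1}J^T)^{-1}$ [17], where $J$ is the task Jacobian. For a planar task with isotropic $H$, the gate is coupled exactly when the vertical is not a principal axis of $\Lambda$. If that condition and (9) hold at the final configuration, every non-coasting solution brings the end-effector in from above.

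## VII. Conclusions

At a nondegenerate goal, the arrival directions of a smooth geometric fabric are fixed by its energy, stiffness and damping. Irreversibility is necessary for landing among smooth energies, and arbitrarily little of it can suffice. Under proportional damping we obtained an exact design rule for one coupled gate and the sharp margin $\lambda^n$ for smooth energies.

These guarantees are asymptotic. Apart from Proposition VI.1, they do not keep the earlier motion above the table. We have not shown that lifts are necessary for general energies, and we have not treated the endpoint $a=1-b$ of Theorem IV.5. Geometries that are singular at the goal, and the speed controller of [1] with $\eta<1$, lie outside our assumptions.

## References

[1] N. D. Ratliff, K. Van Wyk, M. Xie, A. Li, and M. A. Rana. Optimization fabrics for behavioral design. arXiv:2010.15676, 2020.

[2] M. Xie et al. Geometric fabrics for the acceleration-based design of robotic motion. arXiv:2010.14750, 2020.

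[3] K. Van Wyk et al. Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior. arXiv:2109.10443, 2021.

[4] N. Ratliff and K. Van Wyk. Fabrics: A foundationally stable medium for encoding prior experience. arXiv:2309.07368, 2023.

[5] H. G. Tanner, S. G. Loizou, and K. J. Kyriakopoulos. Nonholonomic navigation and control of cooperating mobile manipulators. *IEEE Trans. Robotics and Automation*, 19, 2003.

[6] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

[7] A. Fonda, G. Klun, and A. Sfecci. On the existence of periodic solutions for damped asymmetric oscillators. *Nonlinear Analysis*, 262:113946, 2026.

[8] V. Carmona, E. Freire, E. Ponce, and F. Torres. Bifurcation of invariant cones in piecewise linear homogeneous systems. *Int. J. Bifurcation and Chaos*, 15, 2005.

[9] R. L. Hatton, Y. Salaman, and S. Revzen. Asymmetric friction in geometric locomotion. arXiv:2512.22484, 2025.

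[10] R. McGehee. Triple collision in the collinear three-body problem. *Invent. Math.*, 27, 1974.

[11] A. Ambrosetti and G. Prodi. On the inversion of some differentiable mappings with singularities between Banach spaces. *Ann. Mat. Pura Appl.*, 93, 1972.

[12] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 8, 1996.

[13] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

[14] H.-B. Rademacher. A sphere theorem for non-reversible Finsler metrics. *Math. Ann.*, 328, 2004.

[15] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] D. Bao, C. Robles, and Z. Shen. Zermelo navigation on Riemannian manifolds. *J. Differential Geom.*, 66, 2004.

[17] O. Khatib. A unified approach for motion and force control of robot manipulators: The operational space formulation. *IEEE J. Robotics and Automation*, 3, 1987.

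## Appendix A: Persistence of tangent solutions

The following is a Lyapunov–Perron construction. It requires smoothness only near the solution being followed.

**Lemma A.1.** *Let $z_*(t)=e^{-st}\zeta(t)$, with $s>0$, solve (2) for $t\ge0$. Suppose $\zeta(t)$ stays in a compact subset of an open cone in $\mathbb R^{2n}\setminus\{0\}$ on which $Z$ is smooth, and that $DZ(\zeta(t))=A$ is constant. Then (1) has an approach $z=z_*+o(e^{-st})$.*

*Proof.* Choose $\mu\in(s,2s)$ so that no eigenvalue of $A$ has real part $-\mu$. Let $P_-$ and $P_+$ be the spectral projections for real parts below and above $-\mu$. Writing $z=z_*+\xi$ turns (3) into $\dot\xi=A\xi+N(t,\xi)$, where

$$N(t,\xi)=Z(z_*+\xi)-Z(z_*)-A\xi+R(z_*+\xi).$$

For large $T$, $t\ge T$ and $|\xi|\le e^{-\mu t}$, homogeneity and Taylor's theorem give

$$|N(t,\xi)|\le C\big(e^{st}|\xi|^2+e^{-2st}\big)\le\delta_Te^{-\mu t},\qquad \delta_T\to0\text{ as }T\to\infty.$$

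On the closed convex set of continuous functions on $[T,\infty)$ with $|\xi(t)|\le e^{-\mu t}$, define

$$(\mathcal T\xi)(t)=\int_T^te^{A(t-\tau)}P_-N(\tau,\xi(\tau))\,d\tau-\int_t^\infty e^{A(t-\tau)}P_+N(\tau,\xi(\tau))\,d\tau.$$

The spectral gap gives $|\mathcal T\xi(t)|\le C'\delta_Te^{-\mu t}$, with $C'$ independent of $T$. So $\mathcal T$ preserves the set when $T$ is large. It is continuous for locally uniform convergence, by dominated convergence. Its image is relatively compact, since the functions $\mathcal T\xi$ and their derivatives are uniformly bounded. The Schauder–Tychonoff theorem gives a fixed point $\xi$, and $z_*+\xi$ is the required approach. ∎

## Appendix B: Landing under constant matrix damping

*Proof of Proposition IV.6.* Put $V(p)=|p|\,g^Tp$ and $N_b(p)=\nabla V(p)+b(g^Tp)g$, so that $\nabla K=p+bN_b$. In the variables $p$ and $u=-(x+p)/\sqrt b$, the tangent system is

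$$\dot p=-p+\sqrt b\,\big(u-2\sqrt b\,N_b(p)\big),\qquad \dot u=-u+\sqrt b\,N_b(p).$$

The radial term $-(p,u)$ does not affect directions. After rescaling time, the direction flow is that of

$$Z_b(p,u)=\big(u-2\sqrt b\,N_b(p),\ N_b(p)\big).$$

We first analyze $Z_0$, which is the equation $p''=\nabla V(p)$. Up to a time scale, this is (6) with $a=1$ and dual energy $\frac12|p|^2-\delta V$, which is strongly convex for small $\delta>0$. The vector $g$ is a strict lift for that energy, because

$$g^T\nabla V(p)=|p|+(g^Tp)^2/|p|>0.$$

Its modes are $\pm g$, with squared frequencies $1\mp2\delta$. By Theorem III.5, the only ICT sets for $Z_0$ are the two directions of $(g,\pm\sqrt2\,g)$.

Since $\nabla^2V(g)=I+gg^T$, the matrix $DZ_0$ at these directions has simple eigenvalues $\pm\sqrt2$, and its other eigenvalues are $\pm1$. The eigenvalues of the linearized direction flow are obtained by subtracting the radial eigenvalue from each of the others. Both equilibria are therefore hyperbolic.

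Now let $b_j\to0$, and let $\Omega_j$ be ICT for the direction flow of $Z_{b_j}$. Every Hausdorff limit of these sets is ICT for $Z_0$. Indeed, chains may be subdivided into segments with durations in $[T,2T]$, and the flows converge uniformly on bounded time intervals. Hence for small $b$, every ICT set lies in an arbitrarily small neighborhood of one of the two equilibria.

In these neighborhoods $Z_b\to Z_0$ in $C^1$. Near a hyperbolic equilibrium, the only nonempty compact invariant set of a $C^1$-close field is its unique nearby equilibrium. So every ICT set for $Z_b$ is one of two equilibria.

To locate them, observe that $Z_b$ acts on states $(c_1g,c_2g)$ with $c_1>0$ by the matrix

$$\begin{pmatrix}-2\sqrt b\,(2+b)&1\\ 2+b&0\end{pmatrix}.$$

It has eigenvectors close to $(1,\pm\sqrt2)$, and these give the two equilibria. For small $b$, the position $x=-p-\sqrt b\,u$ is a negative multiple of $g$ at both, and $\nabla K(p)$ is a positive multiple of $g$. By (3) and Lemma II.4, the forced fabric lands along $g$. ∎
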